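\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\ga{{\mathcal{G}}}
\def\outcome{{\mathcal{C}}}
\def\tri{{\mathcal{T}}}
\def\SW{{\sf SW}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Optimal Strong Nash Outcomes in Unweighted\\ Modified Fractional Hedonic Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{modified fractional hedonic game} on an unweighted undirected graph, the nodes form coalitions, and the utility of a node is the fraction of the other members of its coalition that are adjacent to it. Monaco, Moscardelli and Velaj showed that every such game has a strong Nash stable outcome of maximum social welfare, and that one can be found in polynomial time. Their proof calls on the Hell--Kirkpatrick algorithm for packing edges and triangles, and on an algorithm for strong equilibria of congestion games.

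We give a short proof of the whole theorem that uses neither. One exchange lemma yields both the value of the optimum and stability against group deviations. An optimum is found by deleting triangles greedily, a rule that we justify with a single alternating path. The only result we import, and only for the running time, is that a maximum matching can be computed in polynomial time.
\end{abstract}

\section{Introduction}

When agents are free to choose their own groups, a partition that is best for the population as a whole need not last, since some of them may gain by regrouping. Hedonic games \cite{DG80} describe this tension for agents who care only about the members of their own group.

This paper concerns \emph{modified fractional hedonic games} (MFHGs), due to Olsen \cite{O12}, in which an agent rates a coalition by her average value for its other members. Throughout, values are symmetric and equal to $0$ or $1$, so that a game is given by an unweighted undirected graph. For these games the tension disappears. The main theorem of Monaco, Moscardelli and Velaj \cite[Theorem~6]{MMV} states that one can compute in polynomial time an outcome that maximizes the sum of the utilities and is also \emph{strong Nash stable}: no set of agents can all gain by moving at once, even if they move to different coalitions. Our purpose is to prove this theorem more simply.

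\subsection{Related Work}

The closest work is \cite{MMV}; our numbering and our account of its proof follow the arXiv version. Earlier, Kaklamanis, Kanellopoulos and Papaioannou \cite{KKP} showed that unweighted MFHGs have an optimal outcome that is stable against single agents. The plan of starting from an optimum made of very simple coalitions, and then letting agents move between stars, comes from these two papers, and we keep it. Elkind et al.\ \cite{EFF16} study Pareto optimality in MFHGs, and Bullinger \cite{B20} shows that on unweighted undirected graphs it coincides with welfare optimality.

Cornu\'ejols, Hartvigsen and Pulleyblank \cite{CHP82} and Hell and Kirkpatrick \cite{HK84} showed, in greater generality, how to cover the largest number of nodes by disjoint edges and triangles in polynomial time. We prove the case we need from scratch. Like that theory, our argument rests on the alternating paths of Berge \cite{B57}. The observation that a node missed by such a packing has at most one neighbor in each packed edge, and no other neighbors, is also known. Ma et al.\ \cite[proof of Lemma~3]{MHCLZ} use it for egalitarian welfare in fractional hedonic games, and properties (P1)--(P3) of \cite{MMV} are exchanges of the same kind.

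Two ideas come from congestion games: the potential function of Rosenthal \cite{R73}, and the fact, going back to Holzman and Law-Yone \cite{HL97}, that Nash equilibria are strong when each player picks a single resource whose cost increases with its load. We give the few lines needed for each directly in our setting.

\subsection{Our Results}

We prove the theorem of \cite{MMV} in full: for all unweighted undirected graphs, for deviating sets of every size, and with a deterministic polynomial time algorithm (Theorem~\ref{thm:main}). The algorithm is the following.
\begin{enumerate}
\item As long as there is a triangle whose deletion lowers the size of a maximum matching by only one, make it a coalition and delete its nodes.
\item Pair the remaining agents along a maximum matching, leaving the unmatched ones alone.
\item In the original game, let single agents make improving moves, in any order, until none is available.
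\end{enumerate}
The last step ends after at most $2n^2$ moves, where $n$ is the number of agents.

\subsection{Main Differences between the Two Proofs}

The proof in \cite{MMV} has three stages, and we replace each of them.

First, it shows that edges and triangles suffice for an optimum, by an induction that splits off an edge of minimum degree sum. Here this is a one-line edge count (Theorem~\ref{thm:opt}).

Second, it cites \cite{HK84} to compute an optimum. We prove instead that Steps 1 and 2 do so, by looking at the parity of one longest alternating path (Theorem~\ref{thm:greedy}).

Third, it uses six structural properties to identify the agents who stay put throughout every sequence of group deviations. It then recasts the game of the other agents as a congestion game and applies the algorithm of Harks et al.\ \cite{HHKS13}. We never need to know who may move later. Our exchange lemma (Lemma~\ref{lem:exchange}) allows stars, so it applies afresh after each move of a single agent. Group deviations are examined only once, at the end, where the same lemma excludes them.

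\section{Preliminaries}

Let $G=(N,E)$ be a simple undirected graph with $n$ nodes, also called agents. For $S\subseteq N$, we write $G_S=(S,E_S)$ for the subgraph induced by $S$, and $G-S$ for $G_{N\setminus S}$. The number of edges in a maximum matching of $G$ is $\nu(G)$.

In the game $\ga(G)$, each agent picks a strategy in $\{1,\dots,n\}$. This gives an \emph{outcome} $\outcome=(C_1,\dots,C_n)$, where the \emph{coalition} $C_t$ is the possibly empty set of agents who pick $t$. The coalition containing $i$ is $\outcome(i)$. The \emph{utility} of $i$ is $0$ if she is alone, and otherwise
\[
u_i(\outcome)=\frac{|\{j\in\outcome(i):\{i,j\}\in E\}|}{|\outcome(i)|-1}.
\]
An agent is \emph{happy} if her utility is $1$, the largest possible value, and \emph{unhappy} otherwise. The \emph{social welfare} is $\SW(\outcome)=\sum_{i\in N}u_i(\outcome)$, and an outcome maximizing it is \emph{optimal}. A coalition $C$ with at least two members contributes $\SW(C)=2|E_C|/(|C|-1)$ to it.

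An \emph{improving deviation} of a non-empty set $K\subseteq N$ changes the strategies of exactly the agents in $K$ and strictly raises the utility of each of them. When $|K|=1$ we call it a \emph{move}. An outcome is \emph{$k$-strong Nash stable} if no set of at most $k$ agents has an improving deviation. For $k=1$ and $k=n$ we say \emph{Nash stable} and \emph{strong Nash stable}, respectively. The \emph{$k$-strong price of stability} is the optimal welfare divided by the largest welfare of a $k$-strong Nash stable outcome, with $0/0$ read as $1$.

We use one external result.

\begin{theorem}[Edmonds \cite{E65}]\label{thm:edmonds}
A maximum matching of a graph can be computed in polynomial time.
\end{theorem}

\section{Strong Nash stable outcomes}

A \emph{pair} is a set of two adjacent nodes, and a \emph{triangle} is a set of three mutually adjacent nodes. A \emph{packing} is a family of disjoint pairs and triangles. Let $p(G)$ be the largest number of nodes covered by a packing, and call a packing \emph{maximum} if it covers that many. A \emph{star} is a set inducing $K_{1,r}$ for some $r\geq1$. A \emph{center} of a star is a member adjacent to all the others; thus a pair is a star with two centers, and every larger star has one.

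A singleton has welfare $0$, a star of any size has welfare $2$, and a triangle has welfare $3$. Call an outcome \emph{canonical} if its non-empty coalitions are singletons, stars and triangles, and no outcome of this form has larger welfare. A star can be split into a pair and singletons at no loss. Hence canonical outcomes have welfare $p(G)$, and a maximum packing, completed with singletons, is canonical.

The unhappy agents of a canonical outcome are those who are alone and the leaves of the stars with at least three nodes. So placing an unhappy agent on her own keeps the outcome canonical.

\begin{lemma}\label{lem:exchange}
Let $i$ be an unhappy agent in a canonical outcome $\outcome$, and let $j$ be a neighbor of $i$. Then $\outcome(j)$ is a star with center $j$, and $j$ is the only neighbor of $i$ in it. In particular, $j$ is happy.
\end{lemma}

\begin{proof}
This is clear if $j\in\outcome(i)$. Otherwise, place $i$ on her own, which does not affect $\outcome(j)$. If $j$ were unhappy, we could place her on her own too and then form the pair $\{i,j\}$, gaining $2$. If $\outcome(j)$ were a triangle, we could split $\outcome(j)\cup\{i\}$ into two pairs, gaining $1$. So $\outcome(j)$ is a star, and every neighbor of $i$ in it is a center. If there were two such neighbors, $\outcome(j)$ would be a pair, and adding $i$ would make it a triangle, gaining $1$.
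\end{proof}

\subsection{Social Optimum}

We first show that canonical outcomes are optimal, and then how to find one.

\begin{theorem}\label{thm:opt}
For any unweighted graph $G$, every outcome of $\ga(G)$ has welfare at most $p(G)$. Hence canonical outcomes are optimal.
\end{theorem}

\begin{proof}
Let $C$ be a coalition of size $k\geq2$, and take a maximum packing of $G_C$, covering $p$ nodes. It has at most $p/2$ pairs. By Lemma~\ref{lem:exchange}, applied to $\ga(G_C)$, each of the $k-p$ uncovered nodes has degree at most $p/2$ in $G_C$. Therefore
\[
2|E_C|\leq p(p-1)+(k-p)p=p(k-1),
\]
that is, $\SW(C)\leq p$. The packings taken in the different coalitions of an outcome together form a packing of $G$, so summing gives the bound.
\end{proof}

\begin{theorem}\label{thm:greedy}
For any unweighted graph $G$, a maximum packing can be computed in polynomial time.
\end{theorem}

\begin{proof}
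Start with $H=G$ and $\tri=\emptyset$. While $H$ has a triangle $T$ with $\nu(H-T)=\nu(H)-1$, add $T$ to $\tri$ and replace $H$ by $H-T$. By Theorem~\ref{thm:edmonds}, this takes polynomial time. Deleting a triangle always lowers $\nu$ by at least one, so at the end
\begin{align}
\nu(G)&=\nu(H)+|\tri|,\label{eq:count}\\
\nu(H-T)&<\nu(H)-1\quad\text{for every triangle $T$ of $H$.}\label{eq:stop}
\end{align}
Return $\tri\cup M$, where $M$ is any maximum matching of $H$.

Suppose that a packing $Q$ covers more nodes. The number covered by $\tri\cup M$ does not depend on the choice of $M$, so we may assume that $M$ covers as many nodes of $Q$ as possible. Some node $v_0$ is covered by $Q$ but not by $\tri\cup M$; it lies in $H$. Take a longest simple path $v_0,v_1,\dots,v_\ell$ in $G$, starting at this node, such that
\begin{itemize}
\item each of the edges $v_0v_1,\,v_2v_3,\dots$ lies inside a member of $Q$, and
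\item the edges $v_1v_2,\,v_3v_4,\dots$ belong to $M$.
\end{itemize}
Note that $\ell\geq1$. Obtain $M'$ from $M$ by replacing the edges of the second kind with those of the first.

\emph{Suppose that $\ell$ is odd.} Then $M$ misses $v_\ell$, since otherwise its matching edge would extend the path. So $M'$ is a matching with $\nu(H)+1$ edges, and all its nodes except possibly $v_\ell$ lie in $H$. Each triangle of $\tri$ has an edge avoiding $v_\ell$. Adding one such edge per triangle to $M'$ gives a matching of $G$ that contradicts \eqref{eq:count}.

\emph{Suppose that $\ell$ is even.} Then $M'$ is a maximum matching of $H$ that covers $v_0$ in place of $v_\ell$. By the choice of $M$, the node $v_\ell$ lies in some $T\in Q$. The path cannot be extended, so the other nodes of $T$ are among $v_0,\dots,v_{\ell-1}$. Each of $v_0,\dots,v_{\ell-1}$ lies in the same member of $Q$ as its partner in $M'$. Hence $T$ is a triangle of $H$ consisting of $v_\ell$ and an edge of $M'$. The other $\nu(H)-1$ edges of $M'$ lie in $H-T$, which contradicts \eqref{eq:stop}.
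\end{proof}

\subsection{Strong Price of Stability}

It remains to make a canonical outcome stable. The next two lemmata show that moves of single agents are enough.

\begin{lemma}\label{lem:moves}
A sequence of moves that starts at a canonical outcome visits only canonical outcomes and has length at most $2n^2$.
\end{lemma}

\begin{proof}
An agent who moves is unhappy and joins a coalition containing one of her neighbors. By Lemma~\ref{lem:exchange}, she becomes a new leaf of a star. Neither her departure nor her arrival changes the welfare, so the outcome stays canonical. Moreover, no singleton is created.

Let $\Phi=\sum_t\binom{|C_t|}{2}$, so that $0\leq\Phi\leq\binom n2$. A move from a coalition of size $a$ to one of size $b$, both measured before the move, changes $\Phi$ by $b-(a-1)$. At most $n$ moves have $a=1$, and each raises $\Phi$ by at most $n-1$. In any other move the agent's utility rises from $1/(a-1)$ to $1/b$, so $\Phi$ drops by at least $1$. The number of moves is thus at most $n+n(n-1)+\binom n2\leq2n^2$.
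\end{proof}

\begin{lemma}\label{lem:strong}
A canonical outcome $\outcome$ that is Nash stable is strong Nash stable.
\end{lemma}

\begin{proof}
Suppose that an improving deviation of $K$ leads to $\outcome'$, and let $i\in K$ change her strategy from $s$ to $t$. She is unhappy in $\outcome$, so by Lemma~\ref{lem:exchange} her neighbors are happy and do not deviate. Thus she has the same neighbors in $C'_t$ as in $C_t$. There is at least one, since $u_i(\outcome')>0$, and hence exactly one, by the same lemma. Moving alone to $C_t$ does not help her, so
\[
\frac{1}{|C'_t|-1}=u_i(\outcome')>u_i(\outcome)\geq\frac{1}{|C_t|}.
\]
In particular $u_i(\outcome)>0$, so $i$ is a leaf of $C_s$ and $u_i(\outcome)=1/(|C_s|-1)$. We obtain
\begin{equation}\label{eq:sizes}
|C'_t|<|C_s|\leq|C_t|+1.
\end{equation}

By \eqref{eq:sizes}, no coalition that receives an agent grows. So no coalition grows at all, and, as the sizes sum to $n$, all of them are unchanged. Now \eqref{eq:sizes} says that each agent of $K$ enters a coalition strictly smaller than the one she leaves. Nobody can therefore leave a smallest coalition among those entered. That coalition grows, a contradiction.
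\end{proof}

\begin{theorem}[{\cite[Theorem~6]{MMV}}]\label{thm:main}
For any unweighted undirected graph $G$, the game $\ga(G)$ has an outcome that is both optimal and strong Nash stable, and such an outcome can be computed in polynomial time.
\end{theorem}

\begin{proof}
Compute a maximum packing by Theorem~\ref{thm:greedy} and complete it with singletons to a canonical outcome. Then perform moves while any exists; each is found by checking at most $n^2$ candidates. By Lemma~\ref{lem:moves}, after at most $2n^2$ moves we reach a canonical Nash stable outcome. It is optimal by Theorem~\ref{thm:opt} and strong Nash stable by Lemma~\ref{lem:strong}.
\end{proof}

A strong Nash stable outcome is $k$-strong Nash stable for every $k$, so we also recover \cite[Corollary~7]{MMV}.

\begin{corollary}
On unweighted undirected graphs, the $k$-strong price of stability equals $1$ for all $1\leq k\leq n$.
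\end{corollary}

\section{Conclusions}

The existence part of Theorem~\ref{thm:main} has been proved without any external result. For the running time, some form of matching algorithm is unavoidable. Replacing every edge of a graph $G$ by a path with three edges gives a triangle-free graph with matching number $\nu(G)+|E|$, and by Theorem~\ref{thm:opt} its optimal welfare is twice that number. So any algorithm for Theorem~\ref{thm:main} determines the matching number of an arbitrary graph.

The restriction to unweighted graphs is needed as well: with non-negative weights, even a $2$-strong Nash stable outcome may fail to exist \cite[Theorem~1]{MMV}.

\end{document}
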